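# A short proof of the convergence of Newton-Raphson consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give an elementary proof that the Newton-Raphson consensus algorithm of Zanella, Varagnolo, Cenedese, Pillonetto and Schenato converges to the global minimizer when its step size is small enough. We assume that the local costs are twice continuously differentiable with positive definite Hessians, and that their sum has a minimizer. As in the original algorithm, the agents start from a common estimate and communicate synchronously through a fixed consensus matrix. The proof replaces singular perturbation analysis with one induction, based on Taylor's formula and geometric series. The same induction shows that the matrices inverted by the agents stay positive definite, gives a geometric rate, and covers the Jacobi and gradient descent variants.**

***Index Terms*— distributed convex optimization, consensus algorithms, Newton-Raphson methods, geometric convergence**

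## I. Introduction

A network of agents can minimize a sum of private quadratic costs by averaging their coefficients and solving a linear system. Newton-Raphson consensus, introduced in [2] for scalar problems and in [1] for multidimensional ones, extends this idea to smooth convex costs. The agents track the average of their local quadratic models, and each moves a small step towards the minimizer of the model it holds. The models change as the agents move, and a convergence proof has to control this feedback.

The related analyses known to us fall into three groups: continuous-time arguments, Lyapunov arguments based on separation of time-scales, and direct estimates for gradient tracking.

The argument outlined in [1] belongs to the first group. It augments the state, reads the algorithm as the Euler discretization of a singularly perturbed differential equation, and applies the theory in [3, Chap. 11]. Its details are deferred to a technical report, which we have not consulted.

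The closest work in the second group is [4]. It proves exponential convergence through a chain of stability results for successively finer approximations of the dynamics. It assumes $\mathcal C^3$ costs, a uniformly positive definite global Hessian and global Lipschitz conditions, and it adds a safeguard to the matrix inversion. Separation of time-scales also gives local convergence under lossy communications [5], and a general theorem for interconnections of Lipschitz optimization and consensus schemes [6].

The third group uses small-gain arguments in geometrically weighted norms [7], or linear systems of inequalities among the errors [8], [9]. These works treat other algorithms, in which the estimates themselves are averaged and no tracked matrix is inverted.

*Statement of contribution:* we give a self-contained proof of the main result of [1], its Proposition 2. The proof needs no differential equation, no splitting into fast and slow systems and no stability theorem. It applies to $\mathcal C^2$ costs with positive definite Hessians and a global minimizer, with the initialization of [1] and small step sizes. It also yields the result for the Jacobi variant [1, Prop. 3].

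We borrow from [7] the device of measuring all errors against one geometric sequence. The observation that the estimates share a forcing term, and the use of the global cost to measure progress, appear in [4]. The perturbed descent estimate in our last step is standard, see e.g. [9, Lemma 2]. Our contribution is to close these ingredients into one induction that also guarantees invertibility and needs only continuity of the Hessians.

*Structure of the paper:* Sec. II states the assumptions. Sec. III recalls the algorithm and states the convergence result, and Sec. IV specializes it to the three algorithms of [1]. Sec. V discusses the proof and Sec. VI concludes. The complete proof is in the Appendix.

## II. Problem formulation

Each of $S$ agents holds a cost $f_i:\mathbb R^N\to\mathbb R$, and their common goal is to minimize

$$\overline f(\mathbf x):=\frac1S\sum_{i=1}^S f_i(\mathbf x).\tag{1}$$

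**Assumption 1.** Every $f_i$ is of class $\mathcal C^2$, with $\nabla^2 f_i(\mathbf x)$ positive definite for all $\mathbf x$. The function $\overline f$ has a minimizer $\mathbf x^*\in\mathbb R^N$.

The minimizer is unique by strict convexity. This is Assumption 1 of [1] without the requirement that the second derivatives be bounded.

The positivity of the second derivatives required in [1] has to be read as positive definiteness, since positivity of the entries does not suffice to define the algorithm. For example, let every cost be $(x_1+x_2)^2+\phi(x_1-x_2)$, with $\phi(0)=\phi'(0)=0$ and $\phi''(t)=t^2/(1+t^2)$. This function is strictly convex, and its second partial derivatives lie in $(1,3)$. Yet its Hessian at the origin, which is the first matrix inverted in [1], is singular.

The agents communicate through a *consensus matrix* $P\in\mathbb R^{S\times S}$. We use only that $P$ has non-negative entries, that its rows sum to one, and that $P^k\to J:=\frac1S\mathbb 1\mathbb 1^T$. Since $(P-J)^k=P^k-J\to0$, the spectral radius of $P-J$ is smaller than one. Hence there are $\sigma\in(0,1)$ and $C_0>0$ such that

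$$\|P^k-J\|\le C_0\,\sigma^{2k},\qquad k\ge0.\tag{2}$$

### A. Notation

We use the Euclidean norm and the induced matrix norm. Inequalities between symmetric matrices are in the semidefinite sense. A bar denotes the average over the agents, and $\Delta s(k):=s(k)-s(k-1)$.

## III. Distributed consensus-based optimization

Let $h_1,\dots,h_S$ be continuous maps from $\mathbb R^N$ to the symmetric positive definite $N\times N$ matrices. Newton-Raphson consensus is the case $h_i=\nabla^2f_i$ of the following scheme.

---

**Algorithm 1** (general layout, from [1, Alg. 1])

*(parameters)* A consensus matrix $P$, a step size $\varepsilon\in(0,1)$ and a point $\mathbf x^0\in\mathbb R^N$.

*(initialization)* $\mathbf x_i(0)=\mathbf x^0$, $\ \mathbf y_i(0)=\mathbf g_i(-1)=\mathbf 0$, $\ Z_i(0)=H_i(-1)=0$.

*(main algorithm)* For $k=0,1,\dots$ and every $i$, set

$$H_i(k):=h_i(\mathbf x_i(k)),\qquad \mathbf g_i(k):=H_i(k)\,\mathbf x_i(k)-\nabla f_i(\mathbf x_i(k)),$$

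and update

$$\mathbf y_i(k+1)=\sum_jP_{ij}\big[\mathbf y_j(k)+\Delta\mathbf g_j(k)\big],\tag{3}$$

$$Z_i(k+1)=\sum_jP_{ij}\big[Z_j(k)+\Delta H_j(k)\big],\tag{4}$$

$$\mathbf x_i(k+1)=(1-\varepsilon)\,\mathbf x_i(k)+\varepsilon\,\mathbf u_i(k),\qquad \mathbf u_i(k):=Z_i(k+1)^{-1}\mathbf y_i(k+1).\tag{5}$$

---

The initialization in [1] is $\mathbf x^0=\mathbf 0$. Recursions (3) and (4) are dynamic average consensus schemes [10], and we call $\mathbf u_i(k)$ the *target* of agent $i$.

The proof follows three implications.

1. If the agents have moved slowly, their targets are close to the common point $\overline H(k)^{-1}\overline{\mathbf g}(k)$.
2. Agents that start together and follow nearly the same target stay together.
3. When the agents are together, a step towards that target is a descent step for $\overline f$.

Estimating the errors relative to a geometric sequence turns these implications into an induction, which gives the following (proof in Appendix).

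**Proposition 2.** Let Assumption 1 hold, and fix the maps $h_i$, the matrix $P$ and the point $\mathbf x^0$ as above. There exist $\overline\varepsilon,c\in(0,1)$ and $C>0$ such that, for every $\varepsilon\in(0,\overline\varepsilon)$, all the matrices $Z_i(k)$ with $k\ge1$ in Alg. 1 are positive definite, and

$$\|\mathbf x_i(k)-\mathbf x^*\|\le C\,(1-c\varepsilon)^k\qquad\text{for all } i \text{ and all } k\ge0.\tag{6}$$

## IV. Distributed Newton-Raphson, Jacobi and gradient descent

Algorithms 2, 3 and 4 of [1] are Alg. 1 with $\mathbf x^0=\mathbf 0$ and, respectively,

$$h_i=\nabla^2f_i,\qquad h_i=\operatorname{diag}\big(\nabla^2f_i\big),\qquad h_i=I_N.$$

Under Assumption 1 all three maps are continuous, symmetric and positive definite. For the second, note that a positive definite matrix has positive diagonal entries. Prop. 2 therefore gives the following statement, which contains Propositions 2 and 3 of [1].

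**Corollary 3.** Under Assumption 1, for each of these three algorithms there is $\overline\varepsilon>0$ such that, if $0<\varepsilon<\overline\varepsilon$, the algorithm is well defined and $\lim_{k\to\infty}\mathbf x_i(k)=\mathbf x^*$ for all $i$.

## V. Discussion on the proof

Two choices keep the argument short. The first is to compare $Z_i(k+1)$ with the weighted average $\sum_j[P^{k+1}]_{ij}H_j(k)$ before comparing it with $\overline H(k)$. The weighted average is positive definite from the first iteration, long before consensus is reached. Thus neither a safeguard nor a separate study of the initial transient is needed.

The second is to place the origin at $\mathbf x^*$. The increments of $H_i$ then enter those of $\mathbf g_i$ multiplied by $\mathbf x_i$, which is the error being estimated. It is enough that the increments of $H_i$ be small, and continuity guarantees this.

All bounds are taken on one ball. The result therefore applies, for small $\varepsilon$, to the exponential costs simulated in [1, Sec. VIII], whose Hessians are unbounded. The threshold $\overline\varepsilon$ may depend on $\mathbf x^0$, and we do not optimize it. Prop. 2 does not subsume [4], whose hypotheses allow individual costs to be non-convex.

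## VI. Conclusions and future works

For $\mathcal C^2$ costs with positive definite Hessians and a global minimizer, one induction proves the geometric convergence of the three algorithms of [1] at small step sizes. Like those algorithms, the argument assumes synchronous communications and a common initial estimate. It would be interesting to find an equally short proof for the asynchronous and lossy setting of [5].

## Appendix

We write $O(t)$ for a scalar, vector or matrix whose norm is at most a constant times $t$. *The constant depends only on the data $f_i,h_i,P,\mathbf x^0$, and never on $\varepsilon$ or on a time index.*

**Lemma 4.** Let $s_j(m)$ and $w_j(m)$ be vectors or matrices satisfying $w_i(0)=s_i(-1)=0$ and

$$w_i(m+1)=\sum_jP_{ij}\big[w_j(m)+\Delta s_j(m)\big],\qquad 0\le m\le k.$$

If $\mu\in[\sigma,1]$ and $\|\Delta s_j(m)\|\le\delta\mu^m$ for all $j$ and $1\le m\le k$, then

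$$w_i(k+1)=\sum_j[P^{k+1}]_{ij}\,s_j(k)+O(\delta\mu^k).$$

*Proof.* Stack the agents' variables, with $P$ acting on the agent index. Unrolling the recursion gives $w(k+1)=P^{k+1}s(0)+\sum_{m=1}^kP^{k+1-m}\Delta s(m)$. Since $s(0)=s(k)-\sum_{m=1}^k\Delta s(m)$,

$$w(k+1)-P^{k+1}s(k)=\sum_{m=1}^k\big(P^{k+1-m}-P^{k+1}\big)\Delta s(m).$$

By (2) and $\sigma\le\mu$, the $m$-th term is $O(\sigma^{2(k-m)}\delta\mu^m)=O(\sigma^{k-m}\delta\mu^k)$. Summing over $m$ proves the claim. ∎

### Proof of Prop. 2

**Setting.** Replacing $\mathbf x_i,\mathbf g_i,\mathbf y_i$ with $\mathbf x_i-\mathbf x^*$, $\mathbf g_i-H_i\mathbf x^*$, $\mathbf y_i-Z_i\mathbf x^*$ gives Alg. 1 for the translated data. We may thus assume $\mathbf x^*=\mathbf 0$ and, after subtracting a constant, $\overline f(\mathbf 0)=0$.

Let $F:=\overline f(\mathbf x^0)+1$. The set $\{\overline f\le F\}$ is bounded, because convexity gives $\overline f(\mathbf x)\ge\|\mathbf x\|\min_{\|\mathbf v\|=1}\overline f(\mathbf v)$ for $\|\mathbf x\|\ge1$, and this minimum is positive. Let $B$ be a closed ball containing all points within distance one of that set.

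By compactness there are $0<a\le b$ such that all the matrices $h_i(\mathbf x)$ and $\nabla^2f_i(\mathbf x)$, $\mathbf x\in B$, lie between $aI_N$ and $bI_N$. Hence each $\nabla f_i$ is $b$-Lipschitz on $B$. Taylor's formula, at $\mathbf 0$ and at $\mathbf x$ respectively, gives

$$\frac a2\|\mathbf x\|^2\le\overline f(\mathbf x)\le\frac1{2a}\|\nabla\overline f(\mathbf x)\|^2,\qquad\mathbf x\in B.\tag{7}$$

Put $c:=a/(2b)\le 1/2$ and $\lambda:=1-c\varepsilon$, and define

$$\eta:=\sqrt\varepsilon+\max_i\ \max_{\substack{\mathbf x,\mathbf x'\in B\\ \|\mathbf x-\mathbf x'\|\le\sqrt\varepsilon}}\|h_i(\mathbf x)-h_i(\mathbf x')\|,\qquad e(m):=\sigma^m+\eta.$$

By uniform continuity, $\eta\to0$ as $\varepsilon\to0$. We take $\varepsilon$ so small that $\lambda\ge\sigma$ and $\eta\le1$.

We will use twice the following fact about non-negative numbers $v(m)$:

$$v(m+1)\le\lambda v(m)+O(\varepsilon e(m))\ \text{ for } m\le k\quad\Longrightarrow\quad v(m)\le v(0)+O(\eta)\ \text{ for } m\le k+1.\tag{8}$$

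Indeed, after unrolling, the error terms add up to $O\big(\frac{\varepsilon}{1-\sigma}+\frac{\varepsilon\eta}{1-\lambda}\big)=O(\eta)$.

**Induction.** We claim that, for small $\varepsilon$, every $\mathbf x_i(m)$ is well defined and

$$\overline f(\mathbf x_i(m))\le F\lambda^{2m}\quad(m\ge0),\qquad\quad\|\Delta\mathbf x_i(m)\|\le\sqrt\varepsilon\,\lambda^m\quad(m\ge1).\tag{9}$$

This is true for $m=0$. Assume it for all agents and all $m\le k$, and from now on let $m$ range over $0,\dots,k$. Then $\mathbf x_i(m)\in B$, and $\mathbf x_i(m)=O(\lambda^m)$ by (7).

**Step 1: the targets nearly coincide.** For $m\ge1$, (9) gives $\|\Delta H_i(m)\|\le\eta$ and

$$\Delta\mathbf g_i(m)=\Delta H_i(m)\,\mathbf x_i(m)+H_i(m-1)\,\Delta\mathbf x_i(m)-\big[\nabla f_i(\mathbf x_i(m))-\nabla f_i(\mathbf x_i(m-1))\big]=O(\eta\lambda^m).$$

Lemma 4, with $\mu=1$ and with $\mu=\lambda$, yields

$$Z_i(m+1)=\sum_j[P^{m+1}]_{ij}H_j(m)+O(\eta),\qquad\mathbf y_i(m+1)=\sum_j[P^{m+1}]_{ij}\,\mathbf g_j(m)+O(\eta\lambda^m).$$

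The first sum is a convex combination of matrices that are at least $aI_N$, and $Z_i(m+1)$ is symmetric. Hence $Z_i(m+1)\ge\frac a2I_N$ for small $\varepsilon$. In particular $\mathbf x_i(k+1)$ is well defined.

Since $H_j(m)$ and $\mathbf g_j(m)$ are $O(1)$, replacing $P^{m+1}$ with $J$ changes the two sums by $O(\sigma^{2m})=O(\sigma^m\lambda^m)$. Thus

$$Z_i(m+1)-\overline H(m)=O(e(m)),\qquad\mathbf y_i(m+1)-\overline{\mathbf g}(m)=O(e(m)\lambda^m).$$

Moreover $\mathbf g_j(m)=-\nabla f_j(\mathbf 0)+O(\lambda^m)$ and $\sum_j\nabla f_j(\mathbf 0)=\mathbf 0$. So the common target $\mathbf u(m):=\overline H(m)^{-1}\overline{\mathbf g}(m)$ is $O(\lambda^m)$, and

$$\mathbf u_i(m)-\mathbf u(m)=Z_i(m+1)^{-1}\Big[\mathbf y_i(m+1)-\overline{\mathbf g}(m)-\big(Z_i(m+1)-\overline H(m)\big)\mathbf u(m)\Big]=O(e(m)\lambda^m).\tag{10}$$

As $e(m)\le2$, it follows that

$$\Delta\mathbf x_i(m+1)=\varepsilon\big(\mathbf u_i(m)-\mathbf x_i(m)\big)=O(\varepsilon\lambda^m).\tag{11}$$

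For small $\varepsilon$ this proves the second inequality in (9) at time $k+1$. In particular $\mathbf x_i(k+1)$ is within distance one of $\mathbf x_i(k)$, so it lies in $B$.

**Step 2: the agents stay together.** By (5) and (10),

$$\mathbf x_i(m+1)-\mathbf x_j(m+1)=(1-\varepsilon)\big(\mathbf x_i(m)-\mathbf x_j(m)\big)+O(\varepsilon e(m)\lambda^m).$$

Since $1-\varepsilon\le\lambda^2$, we can apply (8) to $v(m):=\lambda^{-m}\|\mathbf x_i(m)-\mathbf x_j(m)\|$. Here $v(0)=0$, so

$$\mathbf x_i(m)-\mathbf x_j(m)=O(\eta\lambda^m).\tag{12}$$

**Step 3: every agent descends.** We omit the time index when it equals $m$. By the definition of $\mathbf g_j$ and by (12),

$$\overline H\,(\mathbf u-\mathbf x_i)=\frac1S\sum_j\big[H_j(\mathbf x_j-\mathbf x_i)-\nabla f_j(\mathbf x_j)\big]=-\nabla\overline f(\mathbf x_i)+O(\eta\lambda^m).$$

Together with (10), this gives

$$\Delta\mathbf x_i(m+1)=-\varepsilon\,\overline H^{-1}\nabla\overline f(\mathbf x_i)+O(\varepsilon e(m)\lambda^m).$$

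Now apply Taylor's formula on the segment from $\mathbf x_i(m)$ to $\mathbf x_i(m+1)$, which lies in $B$. We have $\overline H^{-1}\ge b^{-1}I_N$ and $\nabla\overline f(\mathbf x_i)=O(\lambda^m)$. By (11), the second-order remainder is $O(\varepsilon^2\lambda^{2m})$, and $\varepsilon\le e(m)$. Therefore

$$\begin{aligned}\overline f(\mathbf x_i(m+1))&\le\overline f(\mathbf x_i)-\frac\varepsilon b\|\nabla\overline f(\mathbf x_i)\|^2+O(\varepsilon e(m)\lambda^{2m})\\&\le(1-4c\varepsilon)\,\overline f(\mathbf x_i)+O(\varepsilon e(m)\lambda^{2m}),\end{aligned}$$

where the second line uses (7). Since $1-4c\varepsilon\le\lambda^3$, we can apply (8) to $v(m):=\lambda^{-2m}\,\overline f(\mathbf x_i(m))$. For small $\varepsilon$ we obtain

$$v(k+1)\le\overline f(\mathbf x^0)+O(\eta)\le F,$$

which is the first inequality in (9) at time $k+1$.

**Conclusion.** The constants in Steps 1–3 are computed from the data and from the fixed bounds (9), so they do not depend on $k$. The three requirements that $\varepsilon$ be small in those steps are therefore met by a single $\overline\varepsilon$, and (9) holds for all $m$. Step 1 gives the positive definiteness of the matrices $Z_i(k)$, $k\ge1$. Finally, (7) and (9) give (6) with $C=\sqrt{2F/a}$. ∎
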